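# Which Hyperpriors Remove the Spurious Stationary Points of Sparse Bayesian Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes framework (EBF) recovers a sparse vector of length $n$ from $m<n$ measurements by minimizing a nonconvex cost over the prior variances. We determine which generalized Gamma hyperpriors make every Karush–Kuhn–Tucker (KKT) point of this cost a stable reconstruction. For Gaussian matrices with $m/n\to\delta\in(0,1)$, they are exactly the Gamma hyperpriors with shape $1<\alpha<1+\delta/2$, although these never set a variance to zero. Every other member of the family has local minimizers that miss a 2-sparse vector in the zero-noise limit. With a half-Laplace hyperprior, or none, there are typically exponentially many spurious local minimizers at low noise. For a shape depending only on $m$ and $n$, all KKT points recover every $k$-sparse vector stably from the optimal order $k\log(en/k)$ of measurements. The error bound extends to ill-conditioned operators and to a class of tight frames. Proximal alternating linearized minimization (PALM) attains it from every positive initial guess.

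## 1. Introduction

Many inverse problems ask for a sparse vector $x^\dagger\in\mathbb R^n$ given $m<n$ measurements $y=Fx^\dagger+\epsilon$. If $F$ is Gaussian and $m\ge Ck\log(en/k)$, then $\ell_1$ minimization, supplied with the noise level, returns an $x$ with
$$\|x-x^\dagger\|\le C\big(\|\epsilon\|+d_k(x^\dagger)/\sqrt k\big),\tag{1.1}$$
where $d_k$ is the $\ell_1$ distance to the $k$-sparse vectors [3]. This number of measurements is optimal in order [7, Ch. 11]. Error bounds at all stationary points are also known for separable penalties whose concavity is suitably limited [14].

Sparse Bayesian learning (SBL) [18] instead gives each coefficient a prior variance and maximizes the marginal likelihood. Wipf and Rao [20] showed that the global minimizer of the noiseless cost is maximally sparse and that local minima are attained at sparse points. Spurious minima disappear when the nonzero magnitudes decay fast enough [21]. Khanna and Murthy [10] proved support recovery for the global optimizer with multiple measurement vectors. Algorithms, however, are guaranteed to approach only stationary points [15, 24]. The large-system analysis of Xiao and Slock [22] describes such points branch by branch and leaves open which branch is reached.

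EBF adds a hyperprior on the variances. The usual choices concentrate mass at zero, such as the exponential density [1] or Gamma densities with shape at most one [16, 23]. Li, Dong and Zeng [13] asked which hyperpriors promote sparsity while stabilizing the problem. They classified the generalized Gamma family by whether a single variance can vanish at a KKT point, and they recommended the half-Laplace and half-generalized Gaussian hyperpriors. Their evidence for stability is numerical. They observed that a Gamma hyperprior with shape $\alpha>1$ also stabilizes their experiments, but it yields no zeros.

We answer the stability question for the whole family in underdetermined problems. The good hyperpriors turn out to lie among those that yield no zeros.

- For Gaussian matrices with $m/n\to\delta$, a fixed generalized Gamma hyperprior gives stable recovery at every KKT point if and only if it is a Gamma hyperprior with $1<\alpha<1+\delta/2$ (Theorem 3.9).
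- For a suitable shape, every KKT point satisfies the analogue of (1.1) at the optimal sample size (Theorem 3.5). For ill-conditioned operators, the error can be bounded in terms of a median singular value (Theorem 3.3).
- SBL and the half-Laplace hyperprior typically have exponentially many local minimizers supported entirely off the true support (Theorem 3.8).
- With a good hyperprior, PALM reaches the error bound from every positive initial guess, with an explicit iteration count (Theorem 4.1).

We know of no earlier bound of the form (1.1) that holds at every KKT point of an SBL-type cost with one measurement vector.

The mechanism is that a shape $\alpha>1$ forces every column of $F$ to keep a share of the total leverage, which is at most $m$. Too little is then left for a wrong set of columns to fit the data. Rescaling vectors to equalize leverage is the idea behind Tyler's estimator [19] and Forster's transform [6], and our use of a spectral gap follows [8, 11]. Gamma priors with shape above one were used in [4] to keep variance components away from zero. Without marginalization, shapes just above $3/2$ give a convex approximation of $\ell_1$ regularization [2].

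Section 2 sets up EBF. Section 3 proves the stability results and their converses. Section 4 treats the algorithm, and Section 5 concludes.

## 2. Empirical Bayes framework

Let $y=Fx^\dagger+\epsilon$ with $F=[f_1,\dots,f_n]\in\mathbb R^{m\times n}$ and $2\le m<n$. The working model takes noise $\mathcal N(0,\sigma^{-1}I)$, a prior $\mathcal N(0,\Gamma)$ with $\Gamma=\operatorname{diag}(\gamma)$, and a hyperprior proportional to $\prod_i e^{-\mathcal H(\gamma_i)}$. EBF minimizes
$$\mathcal J(\gamma)=\tfrac12y^\top S^{-1}y+\tfrac12\log\det S+\sum_i\mathcal H(\gamma_i),\qquad S=\sigma^{-1}I+F\Gamma F^\top,$$
over $\gamma\ge0$, and returns $x(\gamma)=\Gamma F^\top S^{-1}y$. In our results $x^\dagger$ and $\epsilon$ are deterministic and need not follow this model.

As in [13, 24], we have $\mathcal J(\gamma)=\min_x\Phi(x,\gamma)$, where
$$\Phi(x,\gamma)=\frac\sigma2\|Fx-y\|^2+\sum_i\frac{x_i^2}{2\gamma_i}+\frac12\log\det S+\sum_i\mathcal H(\gamma_i).\tag{2.1}$$
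The unique minimizer is $x(\gamma)$. Here $x_i^2/0$ means $0$ if $x_i=0$ and $+\infty$ otherwise.

The generalized Gamma hyperprior with $\alpha,\beta>0$ and $\zeta\ne0$ corresponds to
$$\mathcal H(\gamma)=-\frac\theta2\log\gamma+(\gamma/\beta)^\zeta,\qquad\theta=2(\zeta\alpha-1).$$
The Gamma hyperprior is the case $\zeta=1$. There we put $\lambda=\sqrt{2/\beta}$ and also allow $\beta=\infty$. Taking $\theta=0$ gives the half-Laplace hyperprior if $\beta<\infty$, and SBL if $\beta=\infty$.

A matrix with $m$ rows is called *Gaussian* if its entries are independent $\mathcal N(0,1/m)$. It has *full spark* if any $m$ of its columns are independent. We write $s_{\min}$ for the smallest singular value. The positive constants $c,C$ may change from line to line.

## 3. Stability and local optimality

### 3.1. Derivatives of $\mathcal J(\gamma)$

Put $x=x(\gamma)$ and
$$r=S^{-1}y,\quad p_i=f_i^\top r,\quad q_i=f_i^\top S^{-1}f_i,\quad \ell_i=\gamma_iq_i,\quad u_i=\gamma_ip_i^2.$$
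Then $x_i=\gamma_ip_i$ and $u_i=x_ip_i$. The leverages satisfy $0\le\ell_i\le1$ and $\sum_i\ell_i\le m$. Differentiation gives
$$2\,\partial_i\mathcal J=q_i-p_i^2+2\mathcal H'(\gamma_i).\tag{3.1}$$

Until the end of Section 3.3, the hyperprior is Gamma with $\theta=2(\alpha-1)>0$. For $\gamma>0$ define
$$w_i=\sqrt{q_i+\lambda^2},\qquad\theta_i=\gamma_iw_i^2-u_i,\qquad\mathcal R(\gamma)=\max_i|\theta_i-\theta|.$$
By (3.1), $2\gamma_i\partial_i\mathcal J=\theta_i-\theta$. Since $\mathcal J$ is infinite on the boundary, the KKT points are exactly the $\gamma>0$ with $\mathcal R(\gamma)=0$. Our bounds hold whenever $\mathcal R(\gamma)$ is small.

To include ill-conditioning, let $F=KG$, where $K\in\mathbb R^{m\times m}$ has singular value decomposition $U\operatorname{diag}(\kappa_j)V^\top$ with $\kappa_1\ge\dots\ge\kappa_m>0$. Fix $m_0\le m$, and let $P$ be the projection onto the last $m-m_0$ columns of $U$. The basic case is $K=I$, $m_0=m$, $P=0$.

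Multiplying the data equation by $\operatorname{diag}(\kappa_j)^{-1}U^\top$ shifts $\mathcal J$ by a constant and leaves $x$, $p_i$ and $q_i$ unchanged. We work in these coordinates and rename $V^\top G$ as $G=[g_1,\dots,g_n]$, which preserves the Gaussian law. Thus
$$y=Gx^\dagger+\tilde\epsilon,\qquad S=N+G\Gamma G^\top,\qquad N=\operatorname{diag}(\nu_j),\qquad\nu_j=\frac1{\sigma\kappa_j^2},$$
and $Gx=y-Nr$. Finally, set $W=(\|S^{-1}\|+\lambda^2)^{1/2}$.

### 3.2. Stability of KKT points

Our goal is the estimate
$$\|x(\gamma)-x^\dagger\|\le C\left(\frac{\|\epsilon\|+\sqrt{m/\sigma}}{\kappa_{m_0}}+\frac{d_k(x^\dagger)}{\sqrt k}\right).\tag{3.2}$$
The first lemma reduces it mainly to showing that few of the weights $w_i$ are small.

**Lemma 3.1.** *Assume that $s=m_0-\theta n>0$, $\sigma\|P\epsilon\|^2\le2s$, $\|G\|^2\le9n/m$ and $\max_i\|g_i\|\le2$. Let $T$ index the $k\ge1$ entries of $x^\dagger$ of largest modulus, and let $\mathcal R(\gamma)\le k/n$. Suppose there are $A\ge1$, $m'\le m$ and an index set $B$ such that, with $G'$ the first $m'$ rows of $G$:*

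*(a) $w_i\ge W/A$ for $i\notin B$;*

*(b) $\nu_jW^2\le A$ for $j\le m'$;*

*(c) $\|r\|\le AW\sqrt s$;*

*(d) $\|v\|\le A\big(\|G'v\|+\|v_{(B\cup T)^c}\|_1/\sqrt s\big)$ for all $v\in\mathbb R^n$.*

*Then (3.2) holds if $k\le\min\{cs,\theta n\}$, where $c$ and $C$ depend only on $A$.*

*Proof.* We have $0\le\theta_i\le m/n$, and hence $|p_i|\le w_i\le2W$. Put
$$h=x-x^\dagger,\qquad E=\sum_{i\notin T}u_i,\qquad\rho=(r^\top Nr)^{1/2},\qquad\mathcal E=E+\rho^2/4,$$
$$t=W\left(\frac{\|\epsilon\|+\sqrt{m/\sigma}}{\kappa_{m_0}}+\frac{d_k(x^\dagger)}{\sqrt s}\right).$$
It suffices to prove $W\|h\|\le Ct$. The definitions give
$$W^2\sum_{j\le m_0}\tilde\epsilon_j^2\le t^2,\qquad\sum_{j>m_0}\tilde\epsilon_j^2/\nu_j\le2s,\qquad Gh=\tilde\epsilon-Nr.\tag{3.3}$$

*Step 1: the error in terms of $\mathcal E$.* Since $w_i^2x_i^2=(\theta_i+u_i)u_i$, condition (a) gives $W|x_i|\le A(\sqrt{mu_i/n}+u_i)$ outside $B\cup T$. Split the restriction of $x$ to $(B\cup T)^c$ accordingly as $a+a'$. Then
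$$W\|a\|\le A\sqrt E,\qquad W\|Ga\|\le3A\sqrt E,\qquad W\|a'\|_1\le AE.$$
By (b) and (3.3), $W\|G'h\|\le t+\sqrt{2As}+\sqrt A\rho$. Apply (d) to $h-a$, which equals $a'-x^\dagger$ outside $B\cup T$. Using $2\sqrt{\mathcal E}\le\sqrt s+\mathcal E/\sqrt s$, we obtain
$$W\|h\|\le C\big(t+\sqrt s+\mathcal E/\sqrt s\big).\tag{3.4}$$

*Step 2: an upper bound on $\mathcal E$.* The inner product of $Gh=\tilde\epsilon-Nr$ with $r$ is
$$E+\rho^2=r^\top\tilde\epsilon-p_T^\top h_T+p_{T^c}^\top x^\dagger_{T^c}.\tag{3.5}$$
By (c) and (3.3),
$$r^\top\tilde\epsilon\le A\sqrt s\,t+\rho\sqrt{2s}\le A\sqrt s\,t+\tfrac34\rho^2+\tfrac23s.$$
Therefore $\mathcal E\le\frac23s+(A+2)\sqrt s\,t+2\sqrt k\,W\|h\|$. Inserting (3.4) and taking $k/s$ small gives
$$\mathcal E\le\tfrac34s+C\sqrt s\,t.\tag{3.6}$$

*Step 3: a lower bound on $\mathcal E$.* We have $\sum_i\ell_i=\sum_j(1-\nu_j(S^{-1})_{jj})$, and every term is nonnegative. Keeping the first $m_0$ terms gives $\sum_i\ell_i\ge m_0-m_0\nu_{m_0}W^2\ge m_0-t^2$. Since $u_i\ge\ell_i-\theta_i$,
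$$E\ge(m_0-t^2-k)-(\theta n+k)\ge\tfrac78s-t^2.$$
Comparison with (3.6) yields $\sqrt s\le Ct$. Now (3.4) and (3.6) give $W\|h\|\le Ct$. ∎

The next lemma uses $\theta>0$ to show that $S^{-1}$ cannot be concentrated on a few directions. The $\ell_1$ estimate in it is a form of Kashin's theorem [9].

**Lemma 3.2.** *Let $0<\mu<1$, and let $G$ be Gaussian with $m\le(1-\mu)n$. There is $c_1=c_1(\mu)\in(0,1]$ such that, with probability at least $1-2e^{-n/2}$,*
$$\|G\|^2\le9n/m,\qquad\|G^\top v\|_1\ge c_1nm^{-1/2}\|v\|\quad\text{for all }v.\tag{3.7}$$
*Put $\eta=c_1^2\mu/36$. On this event, if $\theta_i\ge\mu m/(2n)$ for all $i$, then*
$$\operatorname{tr}S^{-1}+m\lambda^2\ge\eta mW^2,\qquad G\Gamma G^\top\succeq\eta W^{-2}I.\tag{3.8}$$

*Proof.* By Gaussian concentration, the norm bound fails with probability at most $e^{-n/2}$. For a fixed unit vector $v$, the volume of the $\ell_1$ ball gives
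$$\Pr\big(\|\sqrt m\,G^\top v\|_1\le2c_1n\big)\le(2\pi)^{-n/2}(4c_1n)^n/n!\le(5c_1)^n.$$
Take a $c_1/3$-net of the sphere with at most $(7/c_1)^m$ points. Under the norm bound, passing to the net changes $\|\sqrt m\,G^\top v\|_1$ by at most $c_1n$. The union bound is at most $(35c_1^\mu)^n\le e^{-n}$ for small $c_1$. This proves (3.7).

Let $D=\operatorname{tr}S^{-1}+m\lambda^2$, so that $D\le mW^2$ and $\sum_iw_i^2\le9nD/m$. Since $\gamma_i\ge\theta_i/w_i^2$, the Cauchy–Schwarz inequality gives, for unit $v$,
$$v^\top G\Gamma G^\top v\ge\frac{\mu m}{2n}\,\frac{\|G^\top v\|_1^2}{\sum_iw_i^2}\ge\frac{2\eta m}D.$$
This proves the second claim in (3.8). It also gives $D\ge2\eta m\|S^{-1}\|$, and adding $D\ge2\eta m\lambda^2$ proves the first. ∎

**Theorem 3.3.** *For every $\mu>0$ there are $c,C>0$ with the following property. Let $m_0\le m\le(1-\mu)n$ and $F=KG$, where $K$ is any fixed invertible matrix and $G$ is Gaussian. With probability at least $1-Ce^{-cn}$, the following holds simultaneously for all $x^\dagger$, all $1\le k\le cn$, and all $\theta,\beta,\sigma,\epsilon$ satisfying*
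$$\mu\le\theta\le\frac{m_0}n-\mu,\qquad\beta\sigma\kappa_{m_0}^2\ge1,\qquad\sigma\|P\epsilon\|^2\le2(m_0-\theta n).$$
*Every $\gamma>0$ with $\mathcal R(\gamma)\le k/n$, and in particular every KKT point, satisfies (3.2).*

*Proof.* The hypotheses imply $m_0\ge2\mu n$ and $s\ge\mu n$. Put $\xi=\eta\mu/6$ and take $c\le\xi$, so that $\theta_i\ge\mu/2$ and $\xi n\ge1$. We work on the event that (3.7) holds, that $\max_i\|g_i\|\le2$, and that
$$s_{\min}(G'_J)\ge c_2\quad\text{for all }m'\le m\text{ and }1\le|J|\le m'-\xi n.\tag{3.9}$$
To justify (3.9), note that $\Pr(\|G'_Jz\|\le2c_2)\le(Cc_2)^{m'}$ for a fixed unit $z$, because $m'\ge\xi m$. Since $\|G\|\le C$, a net with $(C/c_2)^{|J|}$ points suffices. The union over $m'$ and $J$ has probability at most $n2^nC^nc_2^{\xi n}\le e^{-n}$ for a small $c_2=c_2(\mu)\le1$.

We verify the conditions of Lemma 3.1. Condition (c) follows from (3.7) and $\|G^\top r\|_1=\|p\|_1\le2nW$.

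Condition (d) holds whenever $|B|\le m'-3\xi n$. Indeed, form $J$ by adding to $B\cup T$ the indices of the $\lfloor\xi n\rfloor$ largest remaining entries of $v$. Then $\|v_{J^c}\|\le\|v_{(B\cup T)^c}\|_1/\sqrt{\xi n}$, and (3.9) gives $c_2\|v_J\|\le\|G'v\|+\|G\|\|v_{J^c}\|$.

It remains to choose such $m'$ and $B$ satisfying (a) and (b). If $\lambda^2\ge\eta W^2/2$, take $B=\emptyset$ and $m'=m_0$. Both conditions follow from $w_i\ge\lambda$ and $\nu_{m_0}\lambda^2\le2$.

Otherwise, (3.8) gives $\operatorname{tr}S^{-1}\ge6\xi nW^2$. Let $L=16/(c_2^2\xi)$, and let $m'$ be the number of $j$ with $\nu_jW^2\le L$. Then (b) holds. Since $S^{-1}\preceq N^{-1}$, the leading $m'\times m'$ block $M$ of $S^{-1}$ has trace at least $5\xi nW^2$. As $\|M\|\le W^2$, we get $m'\ge5\xi n$.

Let $B$ index the $\lfloor m'-3\xi n\rfloor$ smallest $q_i$, and let $\Pi$ be the projection onto the range of $G'_B$. By (3.9), $G'_BG_B'^\top\succeq c_2^2\Pi$, and $\Pi$ has corank at most $4\xi n$. Hence
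$$\operatorname{tr}(G_B'^\top MG'_B)\ge c_2^2\xi nW^2.$$
The corresponding quadratic form for the last $m-m'$ rows of $G_B$ is at most $4nW^2/L=c_2^2\xi nW^2/4$. The triangle inequality for $\|S^{-1/2}\,\cdot\,\|_F$ now gives $\sum_{i\in B}q_i\ge c_2^2\xi nW^2/4$. Thus $q_i\ge c_2^2\xi W^2/4$ for every $i\notin B$, which is (a). ∎

**Remark 3.4.** For $m_0=m$ there is no condition on the noise, and $\sigma$ may be arbitrarily large. The noise level therefore need not be known.

For an ill-conditioned $K$, take $\alpha=1+m/(10n)$ and $m_0=\lceil m/2\rceil$. Gaussian noise of precision $\sigma$ then satisfies the last hypothesis with probability $1-e^{-cm}$. The error is governed by the median singular value of $K$, however small the lower half of the spectrum is.

### 3.3. The optimal number of measurements

We now allow $n/m$ to be unbounded. We say that $G$ has the restricted isometry property (RIP) of order $b$ if $\frac12\|z\|^2\le\|Gz\|^2\le2\|z\|^2$ for all $z$ with at most $b$ nonzero entries.

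A *unit-norm tight frame* satisfies $\|g_i\|=1$ and $GG^\top=\frac nmI$. The matrix with entries $\frac mn(g_i^\top g_j)^2$ is then doubly stochastic. The frame has *gap* $\omega\in(0,1]$ if the second largest eigenvalue of this matrix is at most $1-\omega$.

**Theorem 3.5.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $F=G$, $\beta=\infty$ and*
$$\alpha=1+\frac{m-s}{2n},$$
*in either of two settings:*

*(I) $G$ is Gaussian, $n\ge2m$, and $s=c_0m/\log(en/m)$;*

*(II) $G$ is a unit-norm tight frame with gap $\omega$ and RIP of order $b$, and $s=c_0\,\omega\min\{b,m/\log n\}$.*

*Then for all $1\le k\le cs$ and all $x^\dagger,\epsilon,\sigma$, every $\gamma>0$ with $\mathcal R(\gamma)\le k/n$ satisfies*
$$\|x(\gamma)-x^\dagger\|\le C\Big(\|\epsilon\|+\sqrt{m/\sigma}+d_k(x^\dagger)/\sqrt k\Big).$$
*In (I), this holds on one event of probability at least $1-Ce^{-cm}$.*

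*Proof.* In (I), RIP of order $b=c_3m/\log(en/m)$ holds with the stated probability for an absolute $c_3$ [7, Ch. 9]. Fix $c_0=\min\{c_3/72,1/336\}$.

We apply Lemma 3.1 with $K=I$ and $m_0=m'=m$. Condition (b) holds because $W^2\le\sigma$. Put $\theta_-=(m-2s)/n$. Since $\ell_i=\theta_i+u_i$,
$$\ell_i\ge\theta_-,\qquad\sum_iu_i\le\sum_i(\ell_i-\theta_-)\le2s.\tag{3.10}$$
We claim that there are a set $B_0$ and an absolute constant $\Lambda$ with
$$\sum_{i\in B_0}\ell_i\le\frac b{24},\qquad S_1:=\sigma^{-1}I+\sum_{i\notin B_0}\gamma_ig_ig_i^\top\preceq\frac\Lambda{W^2}I,\qquad G\Gamma G^\top\succeq\frac1{\Lambda W^2}I.\tag{3.11}$$

*The claim implies the theorem.* Condition (c) follows from $r^\top G\Gamma G^\top r=\sum_iu_i\le2s$. Let $Z=S^{-1/2}(S-S_1)S^{-1/2}\succeq0$. Then $\operatorname{tr}Z\le b/24$ and $I\preceq\Lambda W^{-2}S^{-1}+Z$. If $B$ indexes the $\lceil b/3\rceil$ smallest $q_i$, RIP gives
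$$\frac{|B|}2\le\sum_{i\in B}\|g_i\|^2\le\frac\Lambda{W^2}\sum_{i\in B}q_i+\frac b{12}.$$
Hence $q_i\ge W^2/(4\Lambda)$ outside $B$, which is (a).

For (d), put $J_0=B\cup T$, so that $|J_0|\le b/2$. Sort the other entries of $v$ by decreasing modulus into blocks $J_1,J_2,\dots$ of size $\lfloor b/2\rfloor$. Then (d) follows from
$$\sum_{l\ge2}\|v_{J_l}\|\le\frac{\|v_{J_0^c}\|_1}{\sqrt{\lfloor b/2\rfloor}},\qquad\|v_{J_0\cup J_1}\|\le\sqrt2\|Gv\|+2\sum_{l\ge2}\|v_{J_l}\|.$$

*Proof of (I).* Use Lemma 3.2 with $\mu=1/2$. Let $\mathcal M$ be the set of matrices with $0\preceq M\preceq I$ and $\operatorname{tr}M\ge\eta m$. For fixed $M\in\mathcal M$, the lower-tail bound in [12, Lemma 1] gives
$$\Pr(g_i^\top Mg_i\le\eta/2)\le e^{-\eta m/16}.$$
The set $\mathcal M$ has an $\eta/16$-net in operator norm with at most $(33/\eta)^{m^2}$ points. For an integer $L$, the probability that some net point has $Lm$ such indices $i$ is at most
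$$(33/\eta)^{m^2}(en/m)^{Lm}e^{-\eta Lm^2/16}.$$
Since $cs\ge1$, we have $\log(en/m)\le\eta m/32$ for small $c$. The bound is then at most $e^{-m^2}$ for a large absolute $L$. Outside this event, every $M\in\mathcal M$ satisfies $g_i^\top Mg_i\ge\eta/4$ for all but $Lm$ indices.

If $Lm^2/n>s$, then $n/m$ is bounded by an absolute constant, and Theorem 3.3 already gives the result. So assume $Lm^2/n\le s$.

By (3.8), $S^{-1}/W^2\in\mathcal M$. Thus $B_0=\{i:q_i<\eta W^2/4\}$ has at most $Lm$ elements, and (3.10) gives $\sum_{B_0}\ell_i\le3s\le b/24$. Outside $B_0$ we have $\gamma_i\le4\ell_i/(\eta W^2)$. The vector $(\ell_i-\theta_-)_i$ is a convex combination of indicators of sets of size at most $b$, so
$$\sum_i\ell_ig_ig_i^\top\preceq\theta_-GG^\top+2I\preceq11I.$$
This proves the second part of (3.11). The third is contained in (3.8).

*Proof of (II).* Let $\phi(v)=\log\det(G\operatorname{diag}(e^{v_i})G^\top)$, and let $\Pi(v)$ be the projection onto the range of $\operatorname{diag}(e^{v_i/2})G^\top$. Then $\partial_i\phi=\Pi(v)_{ii}$ and
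$$z^\top\nabla^2\phi(v)z'=\tfrac12\sum_{i,j}\Pi(v)_{ij}^2(z_i-z_j)(z'_i-z'_j).$$
Let $\bar\gamma$ be a median of the $\gamma_i$. Put $v_i=\log(\gamma_i/\bar\gamma)$ and $\ell_i^\circ=\partial_i\phi(v)$. These are the leverages without the noise term, so $\ell_i^\circ\ge\ell_i\ge\theta_-$ and $\sum_i\ell_i^\circ=m$.

Suppose $z_i$ is a nondecreasing 1-Lipschitz function of $v_i$, takes values in an interval of length one, and vanishes for at least half of the indices. We show that
$$\sum_iz_i\Big(\ell_i^\circ-\frac mn\Big)\ge\frac{\omega m}{6n}\|z\|^2.\tag{3.12}$$
The vectors $z$ and $v-z$ are ordered alike, so the Hessian formula gives $z^\top(\nabla\phi(v)-\nabla\phi(z))\ge0$. For $0\le t\le1$, put $Z=\operatorname{diag}(z)$, $D=e^{tZ/2}$ and $O=\sqrt{m/n}\,G^\top$. Then
$$z^\top\nabla^2\phi(tz)z=\|(I-\Pi(tz))Z\,\Pi(tz)\|_F^2=\min_X\|D(ZO-OX)(O^\top D^2O)^{-1/2}\|_F^2.$$
The condition number of $D^2$ is at most $e$, so this is at least $e^{-1}$ times its value at $t=0$. By the gap assumption, that value is at least $\frac{\omega m}n\sum_i(z_i-\bar z)^2\ge\frac{\omega m}{2n}\|z\|^2$, where $\bar z$ is the mean. Integrating over $t$ proves (3.12).

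First take $z_i=\min\{1,(v_i)_+\}$. The left side of (3.12) is at most $2s$. Hence $B_0=\{i:v_i>1\}$ has at most $12sn/(\omega m)$ elements, and $\sum_{B_0}\ell_i\le14s/\omega\le b/24$.

Next take $z_i=-\min\{d,(a-v_i)_+\}$, with $a\le0$ and $d=24s/(\omega m)$. The left side of (3.12) is at most $(2sd/n)\,\#\{v_i<a\}$. Therefore
$$\#\{v_i<a-d\}\le\tfrac12\#\{v_i<a\}.$$
Iterating gives $\min_iv_i\ge-d\lceil\log_2n\rceil\ge-1$. Thus $W^{-2}\ge\sigma^{-1}+n\bar\gamma/(em)$, and
$$S_1\preceq(\sigma^{-1}+en\bar\gamma/m)I\preceq e^2W^{-2}I.$$
Finally, $\gamma_i\ge\theta_-/W^2$ gives $G\Gamma G^\top\succeq\frac12W^{-2}I$. ∎

**Example 3.6 (Subsampled Walsh–Hadamard matrices).** Keep each row of the $n\times n$ Walsh–Hadamard matrix independently with probability $\pi_0\in[n^{-1}\log^4n,\,1/4]$, and normalize the columns. This gives a unit-norm tight frame.

Let $\Omega$ be the set of retained rows, indexed by binary vectors. The nontrivial eigenvalues in the definition of the gap are $|\Omega\cap(\Omega+a)|/m$ for $a\ne0$. Each numerator is twice a binomial variable with parameters $(n/2,\pi_0^2)$, so Chernoff's bound gives gap $1/2$ with probability tending to one. RIP of order $cm/\log^4n$ holds with probability at least $0.9$ [17]. On these events, Theorem 3.5 applies for all $k\le cm/\log^4n$.

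### 3.4. Spurious local minimizers

At $\alpha=1$ the conclusion fails, because nearly any $m-1$ columns that approximately span the data produce a local minimizer.

**Lemma 3.7.** *Let $0<\varrho\le1$, and let $\mathcal H\in C^1[0,\infty)$ satisfy $0\le2\mathcal H'\le\varrho^{-2}$. Let $|J|=m-1$ and $y=F_Jz+da$, where $a$ is a unit vector orthogonal to the columns of $F_J$. Assume*
$$\max_j\|f_j\|\le\varrho^{-1},\qquad s_{\min}(F_J)\ge\varrho,\qquad\min_i|z_i|\ge\varrho,\qquad\min_{j\notin J}|a^\top f_j|\ge\varrho.$$
*If $\sigma>36m\varrho^{-8}$ and $\sigma d^2\le1/4$, then $\mathcal J$ has a local minimizer with support $J$.*

*Proof.* Since $\mathcal J$ is coercive, it has a minimizer $\gamma$ on the face $\gamma_{J^c}=0$. By (3.1),
$$p_i^2\le q_i+\varrho^{-2}\le2\sigma\varrho^{-2}\quad\text{for }i\in J.$$
As $Sa=\sigma^{-1}a$, we can write $r=\sigma da+r_1$ with $r_1$ in the range of $F_J$. Then $\|r_1\|\le\|p_J\|/\varrho$ and $F_J(z-x_J)=r_1/\sigma$. Consequently,
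$$\|z-x_J\|\le\sqrt{2m/\sigma}\,\varrho^{-3}\le\varrho/2.$$
For $i\in J$ we thus have $|x_i|\ge\varrho/2$, so $\gamma_i>0$ and $q_i\le1/\gamma_i\le2|p_i|/\varrho$. The first inequality now gives $|p_i|\le3/\varrho$, and so $\|r_1\|\le3\sqrt m\varrho^{-2}$. For $j\notin J$,
$$|p_j|\le\tfrac12\sqrt\sigma|a^\top f_j|+3\sqrt m\varrho^{-3}<\sqrt\sigma|a^\top f_j|\le\sqrt{q_j}.$$
Hence $\partial_j\mathcal J>0$ near $\gamma$ for all $j\notin J$, and $\gamma$ is a local minimizer on the orthant. ∎

**Theorem 3.8.** *Fix $\delta\in(0,1)$ and $\mathcal H\in C^1[0,\infty)$ with bounded nonnegative derivative. Let $F$ be Gaussian with $m=\lfloor\delta n\rfloor$. Let $x^\dagger$ be a deterministic unit vector with $\|x^\dagger\|_\infty\le0.9$ and support $T$ of size at most $(n-m)/2$. Let $\epsilon$ be deterministic with $\|\epsilon\|\le1/4$.*

*There is $c=c(\delta)>0$ such that, for $n^{18}\le\sigma\le e^{cn}$ and with probability tending to one, $\mathcal J$ has at least $e^{cn}$ local minimizers whose supports are disjoint from $T$.*

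*Proof.* Condition on $y$, which is independent of $F_{T^c}$. We may assume $\frac12\le\|y\|\le2$. Choose $c$ so that $\binom{n-|T|}{m-1}\ge e^{3cn}$ for large $n$, and put $\iota=e^{-cn}/4$.

For $J\subset T^c$ with $|J|=m-1$, let $a_J$ be a unit normal to the columns of $F_J$, with a random sign. Let $I_J$ be the indicator of $|a_J^\top y|\le\iota\|y\|$. This event implies $\sigma d^2\le1/4$. Put $X=\sum_JI_J$. Since $a_J$ is uniform on the sphere,
$$\mathbb EI_J=(1+o(1))\sqrt{2m/\pi}\,\iota,\qquad\mathbb EX\ge e^{2cn}.$$

For two sets $J,J'$, let $D=m-|J\cap J'|$ and suppose $D\ge\sqrt n$. Given the common columns, the two normals are independent and uniform on the unit sphere of a $D$-dimensional subspace. A coordinate of such a vector has density at most $\sqrt{D/(2\pi)}$. The squared projection of $y/\|y\|$ on the subspace has law $\mathrm{Beta}(\frac D2,\frac{m-D}2)$, whose inverse has mean $\frac{m-2}{D-2}$. Therefore
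$$\mathbb EI_JI_{J'}\le\frac{2D\iota^2}\pi\cdot\frac{m-2}{D-2}=(1+o(1))(\mathbb EI_J)^2.$$
The pairs with $D<\sqrt n$ contribute at most $n^{2\sqrt n}\,\mathbb EX=o((\mathbb EX)^2)$ to $\mathbb EX^2$. Hence $X/\mathbb EX\to1$ in probability.

We check the other hypotheses of Lemma 3.7 with $\varrho=n^{-2}$. The bound on the column norms holds with probability tending to one. Given $y$ and $a_J$ with $I_J=1$, each remaining hypothesis fails with probability $O(n^{-1/2})$:

- For $j\notin J$, the variable $a_J^\top f_j$ is Gaussian with variance $(1-(x_j^\dagger)^2)/m\ge0.19/m$. So $\Pr(|a_J^\top f_j|<\varrho)\le C\sqrt m\varrho$, and we sum over $j$.
- In the polar decomposition $F_J=OR$, the factor $R$ is independent of $(O,a_J)$. A square Gaussian matrix satisfies $\Pr(s_{\min}\le\varrho)\le Cm\varrho$ [5], and deleting a column does not decrease $s_{\min}$.
- We have $z_i=\langle R^{-1}\mathbf e_i,O^\top y\rangle$. Here $\|R^{-1}\mathbf e_i\|\ge1/\|f_i\|$, and $O^\top y$ is uniform on a sphere of radius at least $1/4$. So $\Pr(|z_i|<\varrho)\le C\sqrt m\varrho$, and we sum over $i$.

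By Markov's inequality, with probability tending to one only $o(\mathbb EX)$ of the counted sets violate a hypothesis. Each of the others supports its own local minimizer. ∎

The theorem covers SBL and the half-Laplace hyperprior, as well as half-Student-$t$ hyperpriors on $\gamma_i$. The exponent $18$ has not been optimized.

### 3.5. Generalized Gamma prior

Call a hyperprior *inconsistent* for $F$ if there is an $x^\dagger$ with at most two nonzero entries such that, for the exact data $y=Fx^\dagger$, there are local minimizers $\gamma_\sigma$ of $\mathcal J$ with
$$\liminf_{\sigma\to\infty}\|x(\gamma_\sigma)-x^\dagger\|>0.$$

**Theorem 3.9.** *Fix $\delta\in(0,1)$ and a generalized Gamma hyperprior. Let $F$ be Gaussian with $m=\lfloor\delta n\rfloor\ge2$.*

*(I) Suppose $\zeta=1$ and $1<\alpha<1+\delta/2$. There are $c,C>0$, depending only on $\alpha$ and $\delta$, such that with probability at least $1-Ce^{-cn}$ every KKT point satisfies*
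$$\|x(\gamma)-x^\dagger\|\le C\Big(\|\epsilon\|+\sqrt{m/\sigma}+d_k(x^\dagger)/\sqrt k\Big)$$
*for all $x^\dagger$, all $\epsilon$, all $\sigma\ge1/\beta$ and all $1\le k\le cn$.*

*(II) In every other case, the hyperprior is almost surely inconsistent. So is SBL.*

*Proof.* Part (I) is Theorem 3.3 with $K=I$ and $m_0=m$. For (II) we use only that $F$ has full spark, and distinguish five cases.

**Case 1: $\zeta>0$, $\theta<0$.** As noted in [13], $\gamma=0$ is a global minimizer for all data. It gives $x=0$.

**Case 2: $\zeta=1$, $\theta=0$, $\beta\le\infty$.** Take a nonzero null vector $v$ of $F$ supported on $\{1,\dots,m+1\}$. All these entries are nonzero. Let $x^\dagger=v_1\mathbf e_1+v_2\mathbf e_2$ and $J=\{3,\dots,m+1\}$. Lemma 3.7 applies with $z=-v_J$ and $d=0$ for all large $\sigma$.

**Case 3: $\zeta>0$, $\zeta\ne1$, $\theta\ge0$.** Put $\psi(x,\gamma)=x^2/(2\gamma)+(\gamma/\beta)^\zeta$. Then $\min_\gamma\psi=c_*|x|^\chi$ with $c_*>0$ and $\chi=2\zeta/(1+\zeta)\ne1$.

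On $\{Fv=f_1\}$, the function $\|v\|_\chi^\chi$ has a strict local minimizer $z\ne\mathbf e_1$ with at least $m$ nonzero entries. For $\chi<1$, take the solution supported on $\{2,\dots,m+1\}$. For $\chi>1$, take the global minimizer. Its Lagrange condition allows at most $m-1$ zero entries, so $z\ne\mathbf e_1$, and the null vector $z-\mathbf e_1$ has at least $m+1$ nonzero entries.

Choose a small closed ball $\mathcal U$ around $z$ that excludes $\mathbf e_1$ and on which $m$ coordinates, indexed by $J$, stay away from zero. By compactness, there is $g>0$ such that
$$\|v\|_\chi^\chi\ge\|z\|_\chi^\chi+g\quad\text{whenever }v\in\partial\mathcal U\text{ and }\|Fv-f_1\|\le g.$$
Let $x^\dagger=t\mathbf e_1$. As $t\to\infty$, uniformly in $v\in\mathcal U$ and $\sigma\ge1$,
$$\min_\gamma\Phi(tv,\gamma)=\frac{\sigma t^2}2\|Fv-f_1\|^2+c_*t^\chi\|v\|_\chi^\chi+o(t^\chi).\tag{3.13}$$
For the upper bound, let $\gamma_i$ be the larger of $1$ and the minimizer of $\psi(tv_i,\cdot)$. The logarithmic terms are then $O(\log t)$. For the lower bound, use $\log\det S\ge\sum_{i\in J}\log\gamma_i-C$. The terms $|\log\gamma_i|$ for $i\in J$, and $\log\gamma_i$ for $i\notin J$, are at most an arbitrarily small multiple of $\psi(tv_i,\gamma_i)$ plus a constant.

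Fix $t$ so large that the remainder in (3.13) is smaller than $c_*gt^\chi/2$ in modulus. For all large $\sigma$, the minimum of $\Phi$ over $t\mathcal U\times\mathbb R^n_+$ is then attained at a pair $(x,\gamma)$ with $x$ interior to $t\mathcal U$. Convexity in $x$ gives $x=x(\gamma)$. By (2.1) and the continuity of $x(\cdot)$, this $\gamma$ is a local minimizer of $\mathcal J$. Its reconstruction lies in $t\mathcal U$, which excludes $x^\dagger$.

In the last two cases $\mathcal H$ tends to infinity at $0$ and at $\infty$, so global minimizers exist and are positive. By (3.1) they satisfy
$$u_i=\ell_i-\theta+2\zeta(\gamma_i/\beta)^\zeta.\tag{3.14}$$
Take $x^\dagger=\mathbf e_1$, and suppose that their reconstructions tend to $\mathbf e_1$ along a sequence $\sigma\to\infty$. Since $u_1=x_1^2/\gamma_1$, equation (3.14) keeps $\gamma_1$ away from zero, so $p_1=x_1/\gamma_1$ is bounded. Identity (3.5), which does not involve the hyperprior, gives $\sum_{i\ne1}u_i\le(1-x_1)p_1\to0$. Also $|p_1|\le C\max_{i\ne1}|p_i|$, because $f_1$ lies in the span of the other columns.

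**Case 4: $\zeta<0$.** Here $\theta<0$. By (3.14) and $u_i\ge0$, all $\gamma_i$ stay away from zero. Hence $p_i\to0$ for $i\ne1$, and so $p_1\to0$. Thus $u_1\to0$ and $\gamma_1\to\infty$. But (3.14) then gives $\liminf u_1\ge-\theta>0$, a contradiction.

**Case 5: $\zeta=1$, $\theta\ge\delta\ge m/n$.** By (3.14), $\gamma$ is bounded. Pass to a subsequence on which it converges, and let $J\ni1$ be the support of the limit. Since $p_1$ stays away from zero, so does some $p_i$ with $i\ne1$ along a further subsequence. For this index $\gamma_i=u_i/p_i^2\to0$, so $|J|<n$. By (3.14), $\ell_i\to\theta$ for every $i\notin J$.

If $|J|\ge m$, then $S^{-1}$ is bounded and these leverages tend to zero, a contradiction. If $|J|<m$, choose for each $i\in J$ a vector $v$ with $v^\top f_i=1$ and $v^\top f_j=0$ for $j\in J\setminus\{i\}$. Then $\ell_i\ge\gamma_i/(v^\top Sv)\to1$. Summing the leverages gives
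$$m\ge|J|+\theta(n-|J|)\ge m+|J|(1-m/n)>m,$$
again a contradiction. ∎

Table 1 compares the result with the sparsity classification in [13].

**Table 1.** Generalized Gamma hyperpriors, with $\theta=2(\zeta\alpha-1)$.

| $\zeta$-condition | $\theta$-condition | Zero variances | Behavior at low noise |
|---|---|---|---|
| $\zeta<0$ | any | no | global minimizers miss a 1-sparse vector |
| $\zeta>0$ | $\theta<0$ | yes | $\gamma=0$ is a global minimizer |
| $\zeta>0$, $\zeta\ne1$ | $\theta\ge0$ | only if $\theta=0$ | a local minimizer misses a large 1-sparse vector |
| $\zeta=1$ | $\theta=0$ | yes | exponentially many spurious local minimizers |
| $\zeta=1$ | $0<\theta<\delta$ | no | **every KKT point is stable** |
| $\zeta=1$ | $\theta\ge\delta$ | no | global minimizers miss a 1-sparse vector |

**Remark 3.10.** The classification concerns a hyperprior held fixed as the noise varies, as in the experiments of [13]. If the half-Laplace scale is instead retuned so that $\beta\sigma$ stays bounded, the KKT conditions become those of a weighted Lasso with comparable weights, and Theorem 3.8 does not apply. Also, the negative results show that bad minimizers exist. They do not show that a particular initialization leads to one.

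## 4. Numerical algorithm

### 4.1. Proximal alternating linearized minimization

For a Gamma hyperprior with $\theta>0$, the function $\mathcal H$ is convex. The PALM scheme of [13], without its pruning step, computes $x_i$ and $w_i$ at the current $\gamma$ and sets
$$\gamma_i^+=\arg\min_{g>0}\Big\{\frac{x_i^2}g+w_i^2g-\theta\log g+\tau(g-\gamma_i)^2\Big\},\qquad\tau\ge0.\tag{4.1}$$
For $\tau=0$ this is
$$\gamma_i^+=\frac{\theta+\sqrt{\theta^2+4w_i^2x_i^2}}{2w_i^2}.$$
The same quantities determine $\mathcal R(\gamma)$, so $\mathcal R(\gamma)\le k/n$ can serve as the stopping rule.

### 4.2. Convergence analysis

**Theorem 4.1.** *Let $\zeta=1$ and $0<\theta<m/n$. Assume either that $F$ has full spark and put $\varrho=\min_{|J|=m}s_{\min}(F_J)$, or that $F$ is a unit-norm tight frame and put $\varrho=1$.*

*For every $\gamma^{(0)}>0$, the iterates of (4.1) stay in a compact subset of the open orthant. Let $\gamma_{\max}$ bound their entries, and put $\Lambda=1+\lambda^2\gamma_{\max}+2\tau\gamma_{\max}^2$. For $1\le k\le n$, all but at most*
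$$8\Lambda\frac{n^2}{k^2}\Big(2\mathcal J(\gamma^{(0)})+(m-\theta n)\log\sigma+2\theta n\log\frac1\varrho\Big)$$
*iterates satisfy $\mathcal R(\gamma)\le k/n$. Under the hypotheses of Theorem 3.3 or 3.5, these iterates obey the corresponding error bound.*

*Proof.* In both settings,
$$\log\det(\sigma S)\ge\frac mn\sum_i\log(1+\sigma\varrho^2\gamma_i).$$
For full spark, this follows by retaining the $m$ largest $\gamma_i$. For a tight frame, write $\sigma S=F(\frac mnI+\sigma\Gamma)F^\top$ and use the tangent inequality at $0$ for the convex function $\phi$ from the proof of Theorem 3.5. Hence
$$2\mathcal J(\gamma)+m\log\sigma\ge\sum_i\Big(\frac mn\log(1+\sigma\varrho^2\gamma_i)-\theta\log\gamma_i\Big)\ge\theta n\log(\sigma\varrho^2).\tag{4.2}$$
Each summand tends to infinity at $0$ and at $\infty$. The sublevel sets of $\mathcal J$ are therefore compact in the open orthant.

Let $\Delta_i(g)$ be the objective in (4.1) minus its value at $\gamma_i$. By (2.1) and the concavity of $\log\det S$,
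$$2\mathcal J(\gamma^+)-2\mathcal J(\gamma)\le\sum_i\min_g\Delta_i(g),$$
and every term is nonpositive. For $g=\gamma_i/(1-z)$ with $|z|\le1/2$,
$$\Delta_i(g)=-u_iz+\frac{\gamma_iw_i^2z}{1-z}+\theta\log(1-z)+\frac{\tau\gamma_i^2z^2}{(1-z)^2}\le(\theta_i-\theta)z+2\Lambda z^2.$$
If $|\theta_i-\theta|>k/n$, choose $|z|=k/(4\Lambda n)$ with the sign opposite to that of $\theta_i-\theta$. Then $2\mathcal J$ decreases by at least $k^2/(8\Lambda n^2)$. Comparison with (4.2) bounds the number of such steps. ∎

**Remark 4.2.** For $\tau=0$ and $\beta=\infty$ we have $\Lambda=1$, and $\mathcal J(\gamma^{(0)})$ is bounded uniformly in $\sigma\ge1$. With exact data from a sparse vector, Theorem 3.5 gives an error of $O(\sqrt{m/\sigma})$. The number of iterations therefore grows only logarithmically in the inverse of the target accuracy. For Gaussian $F$, the estimate from [5] and a union bound give $\log(1/\varrho)=O(m\log n)$ with high probability, so the remaining terms are polynomial in the dimensions.

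## 5. Conclusions

Setting variances to zero and recovering sparse vectors reliably are different properties of a hyperprior. For underdetermined Gaussian problems, no fixed member of the generalized Gamma family has both. Stable recovery at every KKT point holds exactly for Gamma hyperpriors with $1<\alpha<1+\delta/2$. With a suitable shape, EBF matches the sample complexity of $\ell_1$ minimization in order, and PALM needs no special initialization.

The constants have not been optimized, and we report no numerical experiments. The bounds are for worst-case noise. It remains open whether the finer rates available under Gaussian noise hold at every KKT point, and whether similar results hold for coherent operators such as deconvolution in the pixel basis.
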